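# Approximation Algorithms for the Art Gallery Problem without General Position

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a polygon with $n$ rational vertices, possibly with holes, and seek a smallest set of points, called guards, that together see all of it. Guards may stand anywhere, and optimal guards may need irrational coordinates. The best polynomial-time approximation known to us, due to Bonnet and Miltzow, applies to simple polygons in general position. They asked whether this assumption can be removed, and whether polygons with holes admit the ratio $O(\log n)$. We answer both questions affirmatively. Our algorithm runs exponential weights over the continuum of points to be guarded and computes the weights exactly on cells that are split in each round. As in the threshold learning algorithm of Moothedath, Champati and Gross, the price of the continuum is $\ln(1/\lambda_{\min})$, where $\lambda_{\min}$ is the relative size of the smallest cell. To control it, we prove that every guard set can be replaced by at most 12 times as many points of an explicit grid. We obtain deterministic polynomial-time algorithms with ratio $O(\log \mathrm{OPT})$ for all simple polygons, $O(\log n)$ for all polygons with holes, and $O(\log\log \mathrm{OPT})$ for guards on the boundary of a simple polygon. The second ratio matches the known hardness bound up to a constant.

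## I. Introduction

Placing cameras, sensors or line-of-sight transmitters in a building leads to the *art gallery problem*: given a polygon $P$, find the minimum number $\mathrm{OPT}$ of guards that see every point of $P$. With a finite list of permitted positions, this is a set cover problem. Without such a list, both the guards and the points to be covered range over a continuum. Optimal guards can be irrational [2], and the decision problem is $\exists\mathbb R$-complete [3].

The continuum also obstructs approximation. Bonnet and Miltzow [4] gave a randomised $O(\log\mathrm{OPT})$-approximation for simple polygons with integer vertices. They assume that no three vertices are collinear, and that no three lines spanned by vertices meet at a point of $P$ other than a vertex. A floor plan with two aligned walls already violates this assumption. They left open whether it is needed, and whether the ratio $O(\log n)$ is attainable for polygons with holes.

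We approach these questions through an idea from online learning. Moothedath, Champati and Gross [1] learn an offloading threshold in $[0,1]$ under discontinuous losses. Their exponential weights are constant on intervals cut out by the data, so they can be integrated without error. Their guarantee holds against every threshold and depends only on the logarithm of the length of the shortest interval. Visibility is also piecewise constant, and a guarantee for every point is what guarding requires. The task is therefore to choose good guards that never create a very small cell.

Guards on a grid have this property, but it is not clear that a grid contains good guards. A guard close to a line through two vertices may look between them along an arbitrarily thin cone, and nearby grid points may miss what it sees. If many such lines are concurrent, one guard can have many such cones. We therefore do not imitate each guard. To cover a point $p$, we move it slightly, to a point $p'$ at which every narrow gap between two vertices is too narrow to contain any of the given guards. A guard that sees $p'$ must then do so through a wide gap, and a grid point near that guard sees $p$.

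Our contributions are as follows.

- For every polygon with integer vertices and diameter at most $D$, where $D\ge12$ is an integer, we prove that the grid $D^{-98}\mathbb Z^2$ contains a guard set of size at most $12\,\mathrm{OPT}$.
- We give the Exponentially Weighted Guarding (EWG) algorithm. In $O(\mathrm{OPT}\log D)$ rounds it finds a list of points such that every point of $P$ sees at least a $1/(68\,\mathrm{OPT})$ fraction of the list.
- We round this list to obtain the three approximation ratios in the abstract.
- We show that all steps are deterministic and take time polynomial in the binary input length.

Section II reviews earlier work, and Section III states the problem. Section IV introduces the weights and cells. Sections V and VI present the grid theorem and the algorithm, Section VII treats the implementation, and Section VIII concludes. The longer proofs are in the appendices.

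## II. Related Work

***Restricted guard positions:*** Efrat and Har-Peled [5] apply the reweighting method of Brönnimann and Goodrich [6] to an implicitly represented fine grid. Their guarantee is relative to the best guard set on that grid. King and Kirkpatrick [7] obtain the ratio $O(\log\log\mathrm{OPT})$ for a given finite set of boundary positions. For the whole boundary they rely on a pseudopolynomial discretisation.

***Unrestricted guard positions:*** Deshpande et al. [8] proposed a pseudopolynomial discretisation, in which Bonnet and Miltzow [4] found an error. The latter paper is the closest to ours. It proves that a fine grid loses only a constant factor under general position. We borrow from these works the idea of replacing a guard by surrounding grid points and a few vertices. The new step is to move the point being guarded before choosing which guard to use.

***Relaxed coverage:*** Cheong, Efrat and Har-Peled [9] choose guards greedily by visible area. Elbassioni [10] applies multiplicative weights to the area measure and guards all but a prescribed fraction of $P$. Our update is of the same kind, but our bound on the smallest cell leaves no point uncovered. Das et al. [11] obtain constant ratios for a different, robust notion of visibility.

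***Hardness:*** Eidenbenz, Stamm and Widmayer [12] show that the problem is APX-hard for simple polygons. For polygons with holes they exclude the ratio $c\ln n$, for some constant $c>0$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

***Online learning:*** Exponential weighting is treated in [13]. Piecewise constant losses on a continuum also appear in [14], [15], under smoothed adversaries. We follow the worst-case analysis of [1].

## III. Model and Problem Statement

A polygon $P\subset\mathbb R^2$ is a compact connected region bounded by $h+1$ disjoint simple closed polygonal curves. It is *simple* if $h=0$. Its vertex set $V$ has $n$ points with rational coordinates. After scaling, we assume that $V\subset\mathbb Z^2$, and we let $D$ be the least integer that is at least $12$ and at least the diameter of $P$. Then $\log D$ is polynomial in the input length.

### Visibility and Guard Settings

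A point $x\in P$ *sees* $p\in P$ if the segment $xp$ lies in $P$. Put $l(x,p)=1$ in this case and $l(x,p)=0$ otherwise. The set of points seen by $x$ is closed. A set *guards* $P$ if each point of $P$ is seen by one of its members.

We consider two settings. *Point guards* may stand anywhere in $P$, and *boundary guards* anywhere on $\partial P$. In each setting, $\mathrm{OPT}$ denotes the minimum size of a set that guards all of $P$. The permitted grid points are, respectively,

$$\Gamma=P\cap D^{-98}\mathbb Z^2\qquad\text{and}\qquad \Gamma=\partial P\cap D^{-98}\mathbb Z^2 .$$

Fix a triangulation $\mathcal T$ of $P$ with vertex set $V$, so that no vertex lies in the relative interior of a side. Since $V$ guards $P$, we have $\mathrm{OPT}\le n$.

Let $\mathcal L$ be the set of lines through two vertices. The components of $P\setminus\bigcup\mathcal L$ are the *base cells*. They are open convex polygons, and their union is dense in $P$. For distinct $r,r'\in V$, define

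$$a_{rr'}(x)=\det(r-x,\,r'-x),\qquad e_r(x)=\frac{r-x}{|r-x|},\qquad \psi_{rr'}(x)=\frac{|a_{rr'}(x)|}{|r-x|\,|r'-x|}.$$

The function $a_{rr'}$ is affine, has integer coefficients, and vanishes exactly on the line $rr'$. The number $\psi_{rr'}(x)$ is the sine of the angle between $r$ and $r'$ as viewed from $x\notin V$.

### Problem Statement

We seek an algorithm that runs in time polynomial in $n$ and $\log D$ and returns a guard set whose size exceeds $\mathrm{OPT}$ by at most a logarithmic factor. No assumption is made on the position of the vertices.

## IV. Background and Preliminary Analysis

*Exponential weights:* The analysis in [1] bounds the integral of the weights in two ways. An upper bound follows from the loss in each round. A lower bound follows from keeping a single interval, on which the weight is constant. Over $T$ rounds this gives regret $\sqrt{T\ln(1/\lambda_{\min})/2}$.

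*Preliminary analysis:* Our experts are the points $p\in P$. In round $t$ we choose a guard $x_t$, and expert $p$ suffers loss $l(x_t,p)$. Starting from $w_1\equiv1$, put

$$w_{t+1}(p)=w_t(p)\,2^{-l(x_t,p)},\qquad W_t=\frac{\int_P w_t(p)\,dp}{\operatorname{area}(P)},\qquad q_t(x)=\frac{\int_P w_t(p)\,l(x,p)\,dp}{\int_P w_t(p)\,dp}. \tag{1}$$

Thus $q_t(x)$ is the fraction of the current weight that $x$ sees.

**Lemma 1.** *Let $x\in P$. Let $C\subseteq P$ be a convex set that avoids the lines supporting the edges of $P$ and every line through $x$ and a vertex other than $x$. Then $l(x,\cdot)$ is constant on $C$.*

*Proof.* A point $p\in C$ is interior to $P$. The segment $px$ is not collinear with an edge and contains no vertex except possibly $x$. Hence it lies in $P$ exactly when it crosses no edge at a point interior to both segments. It crosses an edge $vv'$ in this way exactly when the line $vv'$ strictly separates $p$ from $x$ and the line $px$ strictly separates $v$ from $v'$. The signs of the determinants that decide these conditions are constant on $C$. ∎

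We begin with the base cells. After choosing $x_t$, we split the cells along the lines joining $x_t$ to the vertices. By Lemma 1, the weight is always constant on each cell. Let $\lambda_{\min}$ be the smallest area of a cell created in the process, divided by $\operatorname{area}(P)$.

**Lemma 2.** *If every $x_t$ lies in $\Gamma$, then $\lambda_{\min}\ge\lambda:=D^{-800}$.*

*Proof.* Scale the plane by $D^{98}$ and put $E=D^{99}$. Each splitting line now joins two integer points at distance at most $E$. By Cramer's rule, each corner of a cell has coordinates with a common denominator at most $E^2$. Three corners of a cell therefore span area at least $1/(2E^6)$. The scaled polygon has area at most $E^2$, so $\lambda_{\min}\ge 1/(2E^8)\ge D^{-800}$. ∎

It remains to show that restricting the guards to $\Gamma$ costs little.

## V. Guards on a Grid

We first describe how a triangle of $\mathcal T$ is seen from a base cell. For two given vertices $r,r'$, write

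$$K(p)=\{p+u\,e_r(p)+u'e_{r'}(p):\ u,u'\ge0\}$$

for the cone between them with apex $p$.

**Lemma 3.** *Let $C$ be a base cell and $\sigma\in\mathcal T$, and suppose that $g\in\sigma$ sees $p'\in C$. Then either a corner of $\sigma$ sees all of $C$, or there are a side $AB$ of $\sigma$ and distinct vertices $r,r'$ such that:*

1. *the line $AB$ separates $C$ from the interior of $\sigma$, and $r,r'$ are interior to the triangle $p'AB$;*
2. *$g\in K(p')$;*
3. *for every $p\in C$, every point of $\sigma\cap K(p)$ sees $p$.*

*Proof.* See Appendix A. ∎

The difficult case is a narrow cone. The next lemma lets us make every cone either wide or as narrow as we please. It uses three scales,

$$\alpha_1=D^{-8},\qquad \alpha_2=D^{-38},\qquad \alpha_3=D^{-98}.$$

**Lemma 4.** *Let $C$ be a base cell, $p\in C$ and $\xi>0$. There are $i\in\{1,2,3\}$ and $p'\in C$ such that:*

1. *$|e_r(p)-e_r(p')|\le\alpha_i/D^2$ for every $r\in V$;*
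2. *for all distinct $r,r'\in V$, either $\psi_{rr'}(p')<\xi$ or $\psi_{rr'}(p')\ge D^3\alpha_i$.*

*Proof.* See Appendix B. ∎

The scales do not depend on $\xi$. We may therefore choose $\xi$ to suit an optimal guard set, however close its guards are to the lines of $\mathcal L$, without refining the grid.

**Theorem 1.** *In either setting, some subset of $\Gamma$ of size at most $12\,\mathrm{OPT}$ guards $P$.*

*Proof.* See Appendix C. ∎

## VI. Exponentially Weighted Guarding

Algorithm 1 repeatedly selects a grid point that sees nearly the largest possible weight. It does not need to know $\mathrm{OPT}$. Line 3 is implemented in Section VII.

> **Algorithm 1: EWG**
>
> 1. Start with the base cells, $w_1\equiv1$ and $t=1$.
> 2. **While** $W_t>\lambda^2$, perform lines 3–5.
> 3. Find $x_t\in\Gamma$ with $q_t(x_t)\ge\max_{x\in\Gamma}q_t(x)-1/(24n)$.
> 4. Split the cells along the lines joining $x_t$ to the vertices. Each new cell inherits its parent's weight.
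> 5. Halve the weight on every cell seen by $x_t$, and increase $t$ by one.
> 6. **Return** the list $x_1,\dots,x_T$ of selected points.

**Theorem 2.** *In either setting, EWG stops after $T\le68\,\mathrm{OPT}\log_2(1/\lambda)$ rounds. Every $p\in P$ satisfies*

$$\frac1T\sum_{t=1}^T l(x_t,p)\ \ge\ \frac1{68\,\mathrm{OPT}}.$$

*Proof.* See Appendix D. ∎

The list is a fractional guard set within a constant factor of $\mathrm{OPT}$. We round it by the standard halving construction of $\varepsilon$-nets [16], in the following form. A *trace* of a family on a set is the intersection of that set with a member of the family.

**Lemma 5.** *Let $\mathcal S$ be an explicitly listed family of finite sets with at most $(\kappa m)^d$ traces on any $m\ge1$ elements, where $\kappa\ge2$ and $d\ge1$ are integers. Suppose that each member contains at least an $\varepsilon$ fraction of the entries of a given list. Then $O\big((d/\varepsilon)\log(\kappa d/\varepsilon)\big)$ entries meeting every member can be found in deterministic polynomial time.*

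*Proof.* See Appendix E. ∎

**Corollary 1.** *Deterministic algorithms, running in time polynomial in $n$ and $\log D$, compute guard sets of the following sizes:*

1. *$O(\mathrm{OPT}\log(2\,\mathrm{OPT}))$ for point guards in any simple polygon;*
2. *$O(\mathrm{OPT}\log n)$ for point guards in any polygon with holes;*
3. *$O(\mathrm{OPT}\log\log(4\,\mathrm{OPT}))$ for boundary guards in any simple polygon.*

*Proof.* See Appendix F. ∎

**Remarks:**

1. By [12], the second ratio is optimal up to a constant unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.
2. The size of the smallest cell affects the number of rounds but not the ratios. We have not optimised the exponents of $D$.
3. Theorem 1 bounds the advantage of irrational guards over rational guards by a factor of 12 in every polygon with rational vertices. The examples of [2] show that this factor can be $4/3$.

## VII. Algorithm Implementation and Computational Complexity

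In round $t$ there are $O(n^2+nt)$ splitting lines and $O((n^2+nt)^2)$ cells. Their corners have $O(\log D)$ bits, and their weights have $O(t)$ bits. Hence $W_t$ can be computed exactly as a sum over cells. We carry out line 3 in three steps.

*(i) Replace the weight by finitely many witnesses.* Triangulate each cell. Divide each triangle into $m^2$ congruent small triangles by lines parallel to its sides, where $m=144n^2$. Place the weight of each small triangle at its centroid, called a witness. Let $\hat q_t(x)$ be the fraction of the witness weight seen by $x$.

A line meets the interiors of at most $3m$ small triangles of any one triangle, because it crosses at most $3(m-1)$ dividing lines. By Lemma 1, $l(x,\cdot)$ is constant inside a small triangle unless one of the at most $n$ lines from $x$ to the vertices meets its interior. Small triangles of the same triangle have equal weight. Therefore

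$$|\hat q_t(x)-q_t(x)|\le \frac{3n}{m}=\frac1{48n}\qquad\text{for all }x\in P. \tag{2}$$

*(ii) Partition the guard positions.* A witness lies on no line of $\mathcal L$. Its visibility region is thus a union of at most $n$ closed triangles, which an angular sweep computes [17]. Form the arrangement of $\mathcal L$ and the lines supporting the sides of all these triangles. It has polynomially many faces of dimensions $0$, $1$ and $2$. On each face, $\hat q_t$ is constant, as is membership in $P$ and in $\partial P$.

*(iii) Search the faces for grid points.* Finding a point of $D^{-98}\mathbb Z^2$ in a face is an integer program in two variables, which is solvable in polynomial time [18]. Among the permitted points found, select one with the largest $\hat q_t$. This point maximises $\hat q_t$ over $\Gamma$, so by (2) it satisfies line 3.

Every selected point lies on the same grid, so coordinate lengths do not grow between rounds. Together with Theorem 2, this proves the following.

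**Proposition 1.** *EWG runs deterministically in time polynomial in $n$ and $\log D$.*

## VIII. Conclusion

We gave polynomial-time logarithmic approximations for the art gallery problem that apply to every polygon with rational vertices. Exponential weights on exactly maintained cells reduce the problem to keeping the smallest cell large. The grid theorem achieves this at the cost of a factor of 12. This answers both questions of [4] and determines the approximability of polygons with holes up to a constant, under the complexity assumption of [12].

We do not decide whether simple polygons admit a constant ratio. By Theorem 2, a constant-factor rounding of finite fractional guard sets would suffice. Another direction is to make the number of arithmetic operations independent of $D$.

## Appendix A: Proof of Lemma 3

Suppose that no corner of $\sigma$ sees all of $C$. By Lemma 1, no corner sees any point of $C$, and so $C\cap\sigma=\emptyset$.

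Let $y$ be the first point of $\sigma$ on the segment from $p'$ to $g$. It lies on a side $AB$ whose line separates $p'$, and hence $C$, from the interior of $\sigma$. Since $y$ sees $p'$, it is not a corner.

For $p\in C$, list $A$, the vertices interior to the triangle $pAB$, and $B$ in angular order around $p$:

$$A=r_0,\ r_1,\ \dots,\ r_m,\ r_{m+1}=B .$$

Their directions are distinct. The list is determined by the signs of the functions $a_{vv'}$ at $p$, so it is the same for all $p\in C$. The rays from $p$ through these vertices divide $pAB$ into triangles $T_0(p),\dots,T_m(p)$. Each has two lateral sides meeting at $p$, a base on $AB$, and no vertex of $P$ in its interior.

Call $T_j(p)$ *blocked* if an edge of $P$ meets its interior. An unblocked triangle lies in $P$, because $p$ is interior to $P$. A blocking edge avoids $p$ and the relative interior of $AB$, and has no endpoint inside $T_j(p)$. It therefore runs from one lateral side to the other. In particular, it crosses every segment from $p$ to a relative interior point of the base.

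**Step 1: Being blocked does not depend on $p\in C$.** The triangle $T_j(p)$ varies continuously with $p$, so the set of $p$ for which a given edge blocks it is open. If the edge blocks it along a sequence converging to $p\in C$, then the edge meets the limiting segment from $p$ to the midpoint of the base. It avoids both ends of that segment, so it blocks $T_j(p)$. The set is thus also closed in $C$, and $C$ is connected.

**Step 2: Some unblocked $T_j(p')$ contains $y$.** If $y$ is in the relative interior of a base, that triangle is unblocked, since no edge can cross the segment $p'y\subseteq P$.

Otherwise $p'y$ is the common side of $T_{j-1}(p')$ and $T_j(p')$ for some $1\le j\le m$, and $r_j$ is the only vertex on it. An edge blocking either triangle meets the relative interior of $p'y$ without crossing it, so it ends at $r_j$. If both triangles were blocked, the two edges at $r_j$ would leave on opposite sides of $p'y$. The segment would then pass between the inside and the outside of $P$ at $r_j$, which is impossible.

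**Step 3: Conclusion.** Take an unblocked $T_j(p')$ containing $y$. Neither $A$ nor $B$ sees $p'$, so $j\notin\{0,m\}$. Put $r=r_j$ and $r'=r_{j+1}$. Properties 1 and 2 follow. By Step 1, $T_j(p)\subseteq P$ for every $p\in C$. A segment from $p$ to a point of $\sigma\cap K(p)$ lies in $T_j(p)\cup\sigma$, which gives property 3. ∎

## Appendix B: Proof of Lemma 4

**Step 1: Coordinates.** Let $c\in C$ be the centroid of three corners of $C$. Joining $c$ to all corners and side midpoints divides the closure of $C$ into triangles. Choose one containing $p$, with vertices $z,b,c$, where $z$ is a corner and $b$ is the midpoint of a side ending at $z$. For $s,t\in(0,1]$, put

$$x(s,t)=(1-s)z+s(1-t)b+st\,c=z+s\,v(t),\qquad v(t)=(1-t)b+tc-z .$$

All these points lie in $C$, and $p$ is one of them.

**Step 2: Every sine is comparable to a monomial.** Let $a=\pm a_{rr'}$, with the sign chosen to make $a$ positive on $C$. Each corner of $C$ has coordinates with a common denominator at most $D^2$. The value of $a$ at a corner is therefore zero or belongs to $[D^{-2},D^2]$.

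It follows that each of $a(z),a(b),a(c)$ is zero or belongs to $I=[1/(3D^2),D^2]$. Moreover, $a(c)>0$, and $a(z)>0$ implies $a(b)>0$. For $x=x(s,t)$ we obtain

$$\begin{aligned}
a(x)&\in I &&\text{if } a(z)>0,\\
a(x)/s&\in I &&\text{if } a(z)=0<a(b),\\
a(x)/(st)&\in I &&\text{if } a(z)=a(b)=0 .
\end{aligned}\tag{3}$$

At least two lines of $\mathcal L$ pass through each vertex $r$, and $|a_{rr'}(x)|\le D|r-x|$. If $r\ne z$, apply (3) to a line through $r$ that misses $z$. If $r=z$, apply it to a line through $r$ that misses $b$. This gives

$$\frac1{3D^3}\le|r-x|\le D\quad(r\ne z),\qquad \frac1{3D^3}\le\frac{|r-x|}{s}=|v(t)|\le D\quad(r=z). \tag{4}$$

If $z\in\{r,r'\}$, then $a_{rr'}(z)=0$, so the factor $s$ in (4) cancels one in (3). Hence, for every pair $r,r'$, there is a monomial $\mu\in\{1,s,t,st\}$ such that

$$D^{-5}\mu(s,t)\le\psi_{rr'}(x(s,t))\le D^{9}\mu(s,t)\qquad\text{for all }s,t\in(0,1]. \tag{5}$$

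**Step 3: Directions vary slowly.** Suppose that $s$ and $t$ each change by at most $\beta$. Then $x(s,t)$ moves by at most $2D\beta$, and $v(t)$ by at most $D\beta$. Nonzero vectors satisfy

$$\left|\frac{y}{|y|}-\frac{y'}{|y'|}\right|\le\frac{2|y-y'|}{|y|}.$$

Apply this to $r-x(s,t)$ when $r\ne z$, and to $v(t)$ when $r=z$. By (4), each $e_r$ changes by at most $12D^4\beta\le D^5\beta$.

**Step 4: Choice of $p'$.** Put $(\beta_1,\beta_2,\beta_3,\beta_4)=(1,D^{-15},D^{-45},D^{-105})$, so that

$$\alpha_i=D^{-8}\beta_i^2,\qquad \beta_{i+1}=D^{-7}\alpha_i .$$

Write $p=x(s,t)$. One of the three intervals $[\beta_{i+1},\beta_i)$ contains neither $s$ nor $t$. Fix this $i$ and a number $0<\zeta<\min\{\beta_{i+1},D^{-9}\xi\}$. Obtain $p'$ by replacing each of $s,t$ that is smaller than $\beta_{i+1}$ by $\zeta$.

By Step 3, each direction changes by at most $D^5\beta_{i+1}=\alpha_i/D^2$. If the monomial in (5) contains a replaced coordinate, then $\psi_{rr'}(p')\le D^9\zeta<\xi$. Otherwise $\psi_{rr'}(p')\ge D^{-5}\beta_i^2=D^3\alpha_i$. ∎

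## Appendix C: Proof of Theorem 1

**Step 1: The new guards.** Let $G$ be an optimal guard set. For each $g\in G$, fix a triangle $\sigma\in\mathcal T$ containing it. Let $A_1,A_2,A_3$ be its corners and $g_1,g_2,g_3$ the barycentric coordinates of $g$. For $i\in\{1,2,3\}$ and each $j$ with $g_j>0$, define $x=x^{ij}\in\sigma$ by the barycentric coordinates

$$x_k=\alpha_i\max\{0,\lfloor g_k/\alpha_i\rfloor-1\}\quad(k\ne j),\qquad x_j=1-\sum_{k\ne j}x_k .$$

For $k\ne j$, we have

$$0\le g_k-x_k\le2\alpha_i,\qquad\text{and}\qquad g_k-x_k\ge\alpha_i\ \text{ whenever }x_k>0. \tag{6}$$

Furthermore,

$$x-g=\sum_{k\ne j}(g_k-x_k)(A_j-A_k),\qquad |x-g|\le4D\alpha_i. \tag{7}$$

Let $G'$ consist of these points and the three corners of $\sigma$, for every $g\in G$. Then $|G'|\le12|G|$. All barycentric coordinates used are multiples of $D^{-98}$. If $g$ lies on an edge of $P$, so does $x^{ij}$, because zero coordinates remain zero. Hence $G'\subseteq\Gamma$ in either setting.

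The region seen by $G'$ is closed. It suffices to show that $G'$ sees every point $p$ of every base cell $C$.

**Step 2: Choosing a guard.** Choose $\xi>0$ so that $D^4\xi$ is at most every nonzero value $|a_{rr'}(g)|$ with $g\in G$ and $r,r'\in V$. Apply Lemma 4 to obtain $i$ and $p'\in C$, and write $\alpha=\alpha_i$.

Some $g\in G$ sees $p'$. Apply Lemma 3 to $g$ and its triangle $\sigma$. If a corner sees $C$, we are done. Otherwise we obtain $AB$, $r$ and $r'$, and can write

$$g-p'=u\,e_r(p')+u'e_{r'}(p'),\qquad u,u'\ge0 .$$

After exchanging $r$ and $r'$ if necessary, assume $u\ge u'$.

**Step 3: The cone is wide.** Let $H$ be the signed distance from the line $AB$, positive at $p'$. The vertex $r$ is an integer point interior to $p'AB$, so $H(p')>H(r)\ge1/D$. Since $H(g)\le0$, we have $1/D\le H(p')-H(g)\le D$.

The rays from $p'$ through $r$ and $r'$ reach $AB$ within distance $D$. Along each of them, $H$ therefore decreases at a rate between $D^{-2}$ and $1$. Hence

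$$1/D\le u+u'\le D^3. \tag{8}$$

Put $\rho=|r-p'|$, $\rho'=|r'-p'|$ and $\psi=\psi_{rr'}(p')$. Since $H>0$ on the triangle $p'rr'$, the point $g$ lies outside it, and so $u/\rho+u'/\rho'>1$. As $a_{rr'}$ is affine and vanishes at $r$ and $r'$,

$$0<|a_{rr'}(g)|=\Big(\frac u\rho+\frac{u'}{\rho'}-1\Big)\rho\rho'\psi\le(u\rho'+u'\rho)\psi\le D^4\psi .$$

The choice of $\xi$ gives $\psi\ge\xi$. Lemma 4 now yields

$$\psi\ge D^3\alpha. \tag{9}$$

**Step 4: The distant side of the cone.** For $z\in C$, define

$$f_z(y)=\pm\det(e_r(z),y-r),\qquad f'_z(y)=\pm\det(e_{r'}(z),y-r').$$

Choose the signs so that $f_z(r')>0$ and $f'_z(r)>0$. These signs do not depend on $z\in C$. The functions are signed distances from the lines $zr$ and $zr'$, and

$$K(z)=\{y:\ f_z(y)\ge0,\ f'_z(y)\ge0\}.$$

We have $f_{p'}(g)=u'\psi\ge0$. By (8) and (9), $f'_{p'}(g)=u\psi\ge D^2\alpha/2\ge6D\alpha$. By Lemma 4, replacing $p'$ by $p$ changes each of these values by at most $\alpha/D$. Using (7), we obtain

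$$f_p(g)\ge-\alpha/D,\qquad f'_p(x^{ij})\ge6D\alpha-\alpha/D-4D\alpha>0 \tag{10}$$

for every $j$ with $g_j>0$.

**Step 5: The near side of the cone.** Since $r\notin\sigma$, each $f_z(A_k)$ is nonzero and has a constant sign for $z\in C$. As $f_{p'}(g)\ge0$, some corner with positive barycentric coordinate has a positive value of $f_p$. Choose $j$ to maximise $f_p(A_j)$ subject to $g_j>0$, and put $x=x^{ij}$. We claim that $f_p(x)\ge0$.

This is immediate if $x_k=0$ for every $k$ with $f_p(A_k)<0$. Otherwise take $k$ with $x_k>0$ and $f_p(A_k)<0$. The line $pr$ crosses the side $A_jA_k$ transversally at a point $y\ne r$. Thus $r$ is not on the line $A_jA_k$, and

$$f_p(A_j)-f_p(A_k)=\frac{|\det(y-r,A_j-A_k)|}{|y-r|}=\frac{|\det(A_k-r,A_j-A_k)|}{|y-r|}\ge\frac1D,$$

because the last determinant is a nonzero integer. By (7),

$$f_p(x)-f_p(g)=\sum_{k'\ne j}(g_{k'}-x_{k'})\big(f_p(A_j)-f_p(A_{k'})\big).$$

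Terms with $g_{k'}=0$ vanish, and the others are nonnegative by the choice of $j$. By (6), the term $k'=k$ is at least $\alpha/D$. Together with (10), this proves the claim.

Therefore $x\in\sigma\cap K(p)$, and $x$ sees $p$ by Lemma 3. ∎

## Appendix D: Proof of Theorem 2

Write $k=\mathrm{OPT}$. By Theorem 1, at most $12k$ points of $\Gamma$ see all the weight, so one of them has $q_t\ge1/(12k)$. Since $k\le n$, line 3 ensures $q_t(x_t)\ge1/(24k)$. By (1),

$$W_{t+1}=W_t\big(1-q_t(x_t)/2\big)\le W_t\,e^{-1/(48k)} .$$

As $W_1=1$, the algorithm stops. Its last round $T$ satisfies $\lambda^2<W_T\le e^{-(T-1)/(48k)}$, whence

$$T\le1+96k\ln(1/\lambda)\le68k\log_2(1/\lambda). \tag{11}$$

Now consider a final cell seen by exactly $m$ entries of the list. Its weight is $2^{-m}$. Keeping only this cell in the integral and using Lemma 2, we get

$$\lambda\,2^{-m}\le W_{T+1}\le\lambda^2 .$$

Thus $m\ge\log_2(1/\lambda)\ge T/(68k)$ by (11). Every point of $P$ lies in the closure of a final cell and is seen by every guard that sees that cell. ∎

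## Appendix E: Proof of Lemma 5

Call the fraction of entries contained in a member of $\mathcal S$ its *density*. Put $m_0=\lceil\kappa d^2(22/\varepsilon)^4\rceil$. While the list has length $m>m_0$, we replace it by a list of length $\lceil m/2\rceil$ as follows.

Sample that many entries independently and uniformly. Put $\tau_m=\sqrt d\,(\kappa/m)^{1/4}$. By Hoeffding's inequality, the density of a given trace falls by more than $\tau_m$ with probability at most

$$e^{-m\tau_m^2}=e^{-d\sqrt{\kappa m}}<(\kappa m)^{-d}.$$

The expected number of such traces is less than one. Its conditional expectations are sums of binomial tails and can be computed exactly. Fixing the entries one at a time therefore gives, deterministically, a list with no such trace.

Each replacement multiplies the length by at most $2/3$. The total fall in any density is at most

$$\frac{\sqrt d\,(\kappa/m_0)^{1/4}}{1-(2/3)^{1/4}}\le11\sqrt d\,(\kappa/m_0)^{1/4}\le\frac\varepsilon2 .$$

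The final list has at most $(\kappa m_0)^d$ traces, each of density at least $\varepsilon/2$. By averaging, some entry meets at least an $\varepsilon/2$ fraction of the traces not yet met. Greedy selection thus finishes with at most $1+(2d/\varepsilon)\ln(\kappa m_0)$ entries. ∎

## Appendix F: Proof of Corollary 1

Run EWG, which takes polynomial time by Proposition 1. For each final cell, form the set of listed points that see it, and let $\mathcal S$ be the resulting family. Compute its least density $\varepsilon$. By Theorem 2, $\varepsilon\ge1/(68\,\mathrm{OPT})$. Any set meeting every member of $\mathcal S$ sees all cells, and hence all of $P$.

*Simple polygons.* The visibility regions of a simple polygon have VC dimension at most 23 [19]. By Sauer's lemma, they have at most $(2m)^{23}$ traces on $m$ points. Apply Lemma 5 with $\kappa=2$ and $d=23$.

*Polygons with holes.* For $m$ listed points, take the $n$ edge lines and the at most $mn$ lines joining these points to the vertices. They form at most $(2nm)^2$ regions. Every final cell lies in one region, and by Lemma 1 the region determines its trace. Apply Lemma 5 with $\kappa=2n$ and $d=2$, and use $\mathrm{OPT}\le n$.

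*Boundary guards.* We use the following result of King and Kirkpatrick [7]. Let a finite weighted set of boundary points of a simple polygon contain all its vertices, and let $0<\delta\le1/4$. In polynomial time one can find $O(\delta^{-1}\log\log\delta^{-1})$ of these points that together see every point seen by at least a $\delta$ fraction of the weight.

Give each entry of our list weight $1$, and give each vertex an additional weight $1/n$. Every point of $P$ sees at least an $\varepsilon T/(T+1)\ge\varepsilon/2$ fraction of the weight. Taking $\delta=\varepsilon/4$ completes the proof. ∎
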